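# Sharp limits on the choice of kernel for varifold tree distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maignant, Conrad and von Tycowicz compare the nodes of a tree embedded in $\mathbb R^n$ through the squared varifold distance between their paths from the root. For the Gaussian kernel, they show that this dissimilarity becomes additive along the tree as the bandwidth $\sigma$ tends to $0$. We determine how much another kernel can gain. We consider trees with smooth edges whose branches separate in tangent or curvature, and $C^2$ positive definite kernels localized at scale $\sigma$ in position and direction. For $n\ge3$, no such kernel has relative error $o(\sigma)$ on all these trees. If its sensitivity to deformations is at most that of the Gaussian, the optimal factor by which it can multiply the leading error is
$$c_n=\sqrt{\frac{2}{n-1}}\;\frac{\Gamma\left(\frac{n-1}{2}\right)}{\Gamma\left(\frac{n-2}{2}\right)},$$
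and we construct kernels that approach this factor on all these trees at once. Since $c_n\to1$, the Gaussian is asymptotically optimal in high dimension. In the plane, the optimal order is $\sigma^2$. Finally, on well-separated planar trees with straight edges, a fixed smooth kernel returns path lengths exactly. No continuous translation-invariant positive definite kernel does so for $n\ge3$.

**Keywords:** varifold · tree · positive definite kernel · lower bound.

## 1 Introduction

Single-cell sequencing records each cell only once, so the history of a differentiating population has to be inferred from a snapshot. RNA velocity helps, because its integral curves describe the route by which each cell reached its present state. Maignant, Conrad and von Tycowicz [5] proposed to represent these curves as oriented varifolds [4] and to reconstruct the differentiation tree from their squared kernel distances. Under three geometric assumptions, they proved that this dissimilarity is asymptotically a shortest-path distance when the two bandwidths of a Gaussian kernel tend to $0$ at comparable speeds. The same statement supports their later method VeloTree [6]. It comes with no rate and concerns only the Gaussian kernel. As both papers stress, a small bandwidth also makes the distance sensitive to noise. We therefore ask whether another kernel can be more accurate at the same sensitivity.

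The answer depends on the dimension. Within the classes of trees and localized kernels defined in Section 2, an error of order $\sigma$ is unavoidable for $n\ge3$. At equal sensitivity, its coefficient can be multiplied by a factor arbitrarily close to $c_n$, and by no smaller factor (Theorem 1). Numerically,
$$c_3=\pi^{-1/2}\approx0.564,\quad c_4\approx0.724,\quad c_{10}\approx0.914,\quad c_{30}\approx0.974,\quad c_n=1-\tfrac{3}{4n}+O(n^{-2}).$$
The lower bound already holds on trees with three nodes that satisfy all the assumptions of [5]. In the plane, the order improves to $\sigma^2$ and no further (Theorem 2). For well-separated trees with straight edges, the error can be removed altogether in the plane, but not by any continuous translation-invariant kernel in higher dimension (Theorem 3).

Several ingredients have precedents. Optimizing a kernel under a second-moment constraint goes back to Epanechnikov [1] in density estimation. The Gaussian appears in high dimension for the same reason as in Schoenberg's theorem [7]. Estienne, Stéphan and Witczak-Krempa [2] factor the corner contribution to a variance into an angle function and a radial moment, and we use the analogous identity for two rays. Our kernels are built by the convolution method of Higdon, Swall and Kern [3]. In the plane, the vanishing of one moment and the forced sign of the next are familiar from hyperuniformity [8]. We know of no earlier optimality or exactness result of the present kind for varifold kernels.

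Section 2 sets up the problem, and Section 3 expands varifold distances at small bandwidth. Sections 4, 5 and 6 prove the three theorems.

## 2 Description of the problem

Let $n\ge2$, $m=n-1$ and $M=\mathbb R^n\times\mathbb S^{n-1}\subset\mathbb R^{2n}$. An *arc* is a compact, embedded, oriented curve that is smooth up to its endpoints. In arc length, it has position $x(s)$, unit tangent $t(s)$ and curvature vector $\dot t(s)$. Its *lift* is $z(s)=(x(s),t(s))\in M$. The velocity of the lift lies in the $n$-dimensional space
$$H_z=\mathbb Rt\times t^\perp\ \subset\ T_zM=\mathbb R^n\times t^\perp .$$

We consider finite rooted trees in $\mathbb R^n$ whose edges are arcs, oriented away from the root and meeting only at common nodes. Such a tree is *regular* if it satisfies the following condition.

**Assumption 1.** *Two edges leaving the same node have different tangents or different curvature vectors at that node.*

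For edges that are arcs, this follows from the assumptions of [5]. Indeed, suppose that two sibling edges share their tangent and curvature. The second assumption of [5] gives $|t_1(s)-t_1(0)|\le|t_1(s)-t_2(s)|=O(s^2)$, while the third requires $|t_1(s)-t_1(0)|\ge s^a$ with $a<2$.

A *kernel* is a real, symmetric, continuous, positive definite function $k$ on $M\times M$, where positive definite is meant in the wide sense. It defines an inner product between the varifolds of arcs,
$$\langle\mu_X,\mu_Y\rangle=\iint k\big(z_X(s),z_Y(u)\big)\,ds\,du .$$
Let $\mu_i$ be the sum of the varifolds of the edges between the root and the node $i$. As in [5], put $\Delta(i,j)=\|\mu_i-\mu_j\|^2$. If $i=i_1,\dots,i_N=j$ is the path between two distinct nodes, the quantity we study is
$$\operatorname{Err}(i,j)=\frac{\Delta(i,j)}{\sum_{l=1}^{N-1}\Delta(i_l,i_{l+1})}-1 .$$

The result of [5] is that $\operatorname{Err}(i,j)\to0$ for Gaussian kernels with bandwidths $\sigma_x\asymp\sigma_t\to0$. We keep the ratio $\sigma_t/\sigma_x$ fixed. A dilation of $\mathbb R^n$ makes it equal to $1$ without changing $\operatorname{Err}$, and the Gaussian kernel becomes
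$$g_\sigma(z_1,z_2)=e^{-|z_1-z_2|^2/\sigma^2}.$$
Its competitors are the families of kernels $k=(k_\sigma)_{0<\sigma\le1}$ that satisfy the next condition. We call them *local families*.

**Assumption 2.** *We have*
$$k_\sigma(z_1,z_2)=F\Big(\sigma,z_1,z_2,\frac{z_1-z_2}{\sigma}\Big),$$
*where $F$ is $C^2$ on $[0,1]\times M\times M\times\mathbb R^{2n}$. The function $F(\sigma,z_1,z_2,\zeta)$ and its derivatives of order at most two are $O((1+|\zeta|)^{-5})$, uniformly for $(\sigma,z_1,z_2)$ in compact sets. Moreover, the profile $f_z(\zeta)=F(0,z,z,\zeta)$ satisfies $\int_{\mathbb R}f_z(rV)\,dr>0$ for all $z=(x,t)$ and all $V\in\{t\}\times t^\perp$.*

The last condition ensures that every edge has squared norm of order $\sigma$, as it does for the Gaussian. A local family may take negative values, may couple position with direction, and need not have any invariance. Kernels with heavy tails, or with a fixed angular factor, are not covered by Assumption 2. They are allowed in Section 6.

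## 3 Varifold distances at small bandwidth

Fix a local family. Its profile $f_z$ is even and positive definite on $T_zM$. To see this, take points $z_a=z+\sigma\zeta_a+o(\sigma)$ of $M$ with $\zeta_a\in T_zM$, and note that $k_\sigma(z_a,z_b)\to f_z(\zeta_a-\zeta_b)$. For $V\in\{t\}\times t^\perp$ and $\eta\in T_zM$, define
$$K_{z,V}(\eta)=\int_{\mathbb R}f_z(\eta+rV)\,dr=\lim_{R\to\infty}\frac1R\iint_{[0,R]^2}f_z\big(\eta+(r-r')V\big)\,dr\,dr' .$$
The second expression shows that $K_{z,V}$ is even and positive definite. The first shows that it is $C^2$, with derivatives that depend continuously on $(z,V)$. By Bochner's theorem, $K_{z,V}/K_{z,V}(0)$ is the characteristic function of a symmetric random vector with finite second moments.

The deformations that a varifold distance should tolerate are those that are a small fraction of the bandwidth [5]. For an arc $X$ and a smooth vector field $v$ on $\mathbb R^n$, let $X_h=(\mathrm{id}+hv)(X)$. We define the *sensitivity* as the squared Lipschitz constant
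$$S_k(X,v)=\sup_{\varepsilon>0}\ \lim_{\sigma\to0}\ \frac{\|\mu_{X_{\varepsilon\sigma}}-\mu_X\|^2}{\varepsilon^2\,\|\mu_X\|^2}.$$
The lift of $X_h$ is $z(s)+h\eta(s)+O(h^2)$, where
$$\eta=\big(v(x),\ dv(x)t-\langle dv(x)t,t\rangle t\big)\in T_zM .$$

**Lemma 1.** *Let $X$ be an arc of length $\ell$ and write $K_s=K_{z(s),\dot z(s)}$. Then*
$$\frac{\|\mu_X\|^2}{\sigma}\to w_k(X):=\int_0^\ell K_s(0)\,ds,\qquad S_k(X,v)=\frac{-1}{w_k(X)}\int_0^\ell D^2K_s(0)[\eta(s),\eta(s)]\,ds .$$

*Proof.* In the double integral for $\langle\mu_{X_{\varepsilon_1\sigma}},\mu_{X_{\varepsilon_2\sigma}}\rangle$, write the two parameters as $s+\sigma r$ and $s$. The length elements are $1+O(\sigma)$. The last argument of $F$ converges to $r\dot z(s)+(\varepsilon_1-\varepsilon_2)\eta(s)$, and its norm is at least $c|r|-C$ because $X$ is embedded. Dominated convergence gives
$$\sigma^{-1}\langle\mu_{X_{\varepsilon_1\sigma}},\mu_{X_{\varepsilon_2\sigma}}\rangle\to\int_0^\ell K_s\big((\varepsilon_1-\varepsilon_2)\eta(s)\big)\,ds .$$
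This proves the first claim. It also shows that $\sigma^{-1}\|\mu_{X_{\varepsilon\sigma}}-\mu_X\|^2$ tends to $\int_0^\ell2\big(K_s(0)-K_s(\varepsilon\eta(s))\big)ds$. By Bochner's theorem and the inequality $2(1-\cos y)\le y^2$,
$$0\le2\varepsilon^{-2}\big(K_s(0)-K_s(\varepsilon\eta)\big)\le-D^2K_s(0)[\eta,\eta].$$
The middle term tends to the right-hand side as $\varepsilon\to0$, which proves the second claim. ∎

Next, let $X$ and $Y$ be two edges of a regular tree. If their lifts are disjoint, then $\langle\mu_X,\mu_Y\rangle=O(\sigma^5)$. Otherwise they share a node and an oriented tangent there, and we say that they form a *junction*. In that case we parameterize their lifts $z_1(s)$, $z_2(u)$ by the arc length from this node, and put
$$z_0=z_1(0)=z_2(0),\qquad a=\dot z_1(0),\qquad b=\dot z_2(0).$$
The vectors $a,b\in H_{z_0}$ are distinct. For a parent and a child edge their first components are opposite, and for siblings this is Assumption 1. Let $Q=[0,\infty)^2$.

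**Lemma 2.** *At a junction, $\langle\mu_X,\mu_Y\rangle=A_k\sigma^2+B_k\sigma^3+o(\sigma^3)$, where*
$$A_k=\iint_Qf_{z_0}(sa-ub)\,ds\,du,$$
$$B_k=B_0+\frac12\iint_QDf_{z_0}(sa-ub)\big[s^2\ddot z_1(0)-u^2\ddot z_2(0)\big]\,ds\,du,$$
*and $B_0$ depends only on $F$, $z_0$, $a$ and $b$.*

*Proof.* The first components of $a$ and $b$ are unit vectors and $a\neq b$, so $sa-ub\ne0$ on $Q\setminus\{0\}$. Taylor's formula near the origin and compactness elsewhere give $|z_1(s)-z_2(u)|\ge c(s+u)$.

After rescaling, $\langle\mu_X,\mu_Y\rangle=\sigma^2\iint_{Q_\sigma}h_{s,u}(\sigma)\,ds\,du$. Here $Q_\sigma=[0,\ell(X)/\sigma]\times[0,\ell(Y)/\sigma]$ and
$$h_{s,u}(\tau)=F\big(\tau,z_1(\tau s),z_2(\tau u),\zeta(\tau)\big),$$
$$\zeta(\tau)=\frac{z_1(\tau s)-z_2(\tau u)}{\tau}=\int_0^1\big(s\dot z_1(\theta\tau s)-u\dot z_2(\theta\tau u)\big)\,d\theta .$$
For $(s,u)\in Q_\sigma$ and $0\le\tau\le\sigma$, we have $|\zeta(\tau)|\ge c(s+u)$ and $|\zeta'(\tau)|\le C(s+u)^2$. Hence
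$$|h_{s,u}'(\tau)|\le C(1+s+u)^{-3},$$
and this bound is integrable on $Q$. Dominated convergence yields
$$\iint_{Q_\sigma}\frac{h_{s,u}(\sigma)-h_{s,u}(0)}{\sigma}\,ds\,du\to\iint_Qh_{s,u}'(0)\,ds\,du .$$
Also $h_{s,u}(0)=f_{z_0}(sa-ub)$, whose integral over $Q\setminus Q_\sigma$ is $O(\sigma^3)$. Finally, $\zeta'(0)=\frac12(s^2\ddot z_1(0)-u^2\ddot z_2(0))$, and the derivatives of $F$ in its first three arguments contribute $B_0$. ∎

The difference $\mu_i-\mu_j$ is a signed sum of the varifolds of the edges on the path from $i$ to $j$. Expanding its squared norm and applying the two lemmas, we obtain on every regular tree
$$\operatorname{Err}(i,j)=\beta_k(i,j)\,\sigma+o(\sigma),\qquad\beta_k(i,j)=\frac{2\sum\pm A_k}{\sum w_k(X)}.\tag{1}$$
The sums run over the junctions and the edges of the path. The sign is negative for siblings and positive otherwise. If all the $A_k$ vanish, then $\operatorname{Err}(i,j)=O(\sigma^2)$.

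Replacing $k_\sigma$ by $k_{\sigma/2}$ halves $\beta_k$ and multiplies $S_k$ by four. Error coefficients must therefore be compared at equal sensitivity.

## 4 The optimal constant in dimension at least three

Let $t,e$ be orthonormal vectors and let $\kappa,\ell>0$ with $\kappa\ell\le\pi/2$. The corresponding *circular fork* has its root at the origin and two edges
$$x_\pm(s)=\frac{\sin\kappa s}{\kappa}\,t\pm\frac{1-\cos\kappa s}{\kappa}\,e,\qquad0\le s\le\ell .$$
It is regular. It also satisfies the three assumptions of [5]. The first is vacuous, and the other two follow from $|t_+(s)-t_-(u)|=2\sin(\kappa(s+u)/2)$. On a fork, $\beta_k$ refers to the pair of leaves.

**Theorem 1.** *Let $n\ge3$ and $\varepsilon>0$.*

*(a) For every local family $k$, there is a circular fork on which $\beta_k\ne0$. If $S_k(X,v)\le S_g(X,v)$ for all line segments $X$ and all smooth $v$, then there is a circular fork on which $\beta_g\ne0$ and*
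$$\beta_k/\beta_g\ge(1-\varepsilon)\,c_n .$$

*(b) There are a local family $k$, invariant under rigid motions, and a number $c\in[c_n,(1+\varepsilon)c_n]$ such that $S_k(X,v)=S_g(X,v)$ for all arcs $X$ and all smooth $v$, and*
$$\beta_k(i,j)=c\,\beta_g(i,j)$$
*for every pair of distinct nodes of every regular tree.*

The theorem rests on two lemmas. The first explains the role of the dimension. The error on a thin fork is the integral of a positive definite function along a ray in the $m$ normal directions. For $m\ge2$, these integrals cannot all vanish.

**Lemma 3.** *Let $m=n-1\ge2$, let $\xi$ be a random vector in $\mathbb R^m$, and suppose that $L(q)=\mathbb E\cos\langle\xi,q\rangle$ is $O(|q|^{-2})$ at infinity. If $de$ is the uniform probability measure on $\mathbb S^{m-1}$, then*
$$\frac{2}{\sqrt\pi}\int_{\mathbb S^{m-1}}\int_0^\infty L(re)\,dr\,de\ \ge\ c_n\sqrt{2m}\ \mathbb E|\xi|^{-1}\ >\ 0 .$$
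*The first inequality is an equality if $|\xi|$ is bounded away from $0$.*

*Proof.* For $\tau>0$, Fubini's theorem gives
$$\int\!\!\int_0^\infty \exp(-\tau r)\,L(re)\,dr\,de=\mathbb E\,G(\tau,|\xi|),\qquad G(\tau,\lambda)=\int\frac{\tau}{\tau^2+\lambda^2e_1^2}\,de .$$
As $\tau\to0$, the left-hand side tends to the double integral in the statement.

The coordinate $e_1$ has density
$$p(y)=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m-1)/2)}\,(1-y^2)^{(m-3)/2},\qquad|y|<1,$$
which is continuous at $0$. Therefore $G(\tau,1)\to\pi p(0)=\frac{\sqrt\pi}{2}c_n\sqrt{2m}$. For $\lambda>0$ we have $G(\tau,\lambda)=\lambda^{-1}G(\tau/\lambda,1)$, while $G(\tau,0)=1/\tau$. Thus $G(\tau,\lambda)\to\pi p(0)/\lambda$ for every $\lambda\ge0$, with the value $+\infty$ at $\lambda=0$. Fatou's lemma gives the inequality. The convergence is uniform for $\lambda$ bounded away from $0$, which gives the equality case. ∎

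The second lemma constructs kernels with a prescribed function $L$. They are radial in the directions $H_z$ along which a lifted curve can move, and Gaussian in the others.

**Lemma 4.** *Let $n\ge2$ and let $\chi\in C_c^\infty((0,\infty))$ be real and nonzero. Let $\xi\in\mathbb R^m$ have density proportional to $\chi(|\xi|)^2$ and characteristic function $L$. Suppose that $\mathbb E|\xi|^2=2m$. Then there is a local family $k$, invariant under rigid motions, such that $w_k=w_g$ and $S_k=S_g$ on all arcs, and $A_k=cA_g$ at every junction, where*
$$c=\frac2{\sqrt\pi}\int_0^\infty L(re)\,dr\qquad(|e|=1).$$

*Proof.* Let $\phi$ be the real radial Schwartz function on $\mathbb R^n$ whose Fourier transform is $\chi(|\cdot|)$. Let $\rho(|\cdot|)$ be a positive multiple of $\phi*\phi$. Integrating out one coordinate restricts the Fourier transform $\chi(|\cdot|)^2$ to a hyperplane. We can therefore choose the multiple so that
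$$\int_{\mathbb R}\rho\big(\sqrt{|q|^2+r^2}\big)\,dr=\sqrt\pi\,L(q),\qquad q\in\mathbb R^m.\tag{2}$$
The Gaussian pair $\rho(r)=e^{-r^2}$, $L(q)=e^{-|q|^2}$ satisfies the same identity.

For $t\in\mathbb S^{n-1}$, let $R_t$ be the orthogonal map of $\mathbb R^n\times\mathbb R^n$ that exchanges the $t^\perp$-components of the two factors and fixes their components along $t$. It depends smoothly on $t$ and sends $H_z$ onto $\mathbb R^n\times\{0\}$. Put $\psi(p,q)=\phi(p)e^{-2|q|^2}$ and $\psi_t=\psi\circ R_t$. For a constant $C>0$, define
$$k_\sigma(z_1,z_2)=C\int_{\mathbb R^{2n}}\psi_{t_1}\Big(\omega-\frac{z_1}\sigma\Big)\,\psi_{t_2}\Big(\omega-\frac{z_2}\sigma\Big)\,d\omega .$$
This is an inner product in $L^2$, so it is positive definite. It is invariant under rigid motions because $\phi$ is radial. It has the form required by Assumption 2, with
$$F=C\int\psi_{t_1}(\omega)\,\psi_{t_2}(\omega+\zeta)\,d\omega,$$
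which is smooth and rapidly decreasing in $\zeta$ together with all its derivatives. Let $P$ be the orthogonal projection onto $H_z$. For a suitable $C$, the profile is
$$f_z(\zeta)=\rho(|P\zeta|)\,e^{-|\zeta-P\zeta|^2}.$$

Write $\eta=\alpha V+\eta_1+\eta_2$, with $\eta_1\in H_z\cap V^\perp\cong\mathbb R^m$ and $\eta_2\perp H_z$. By (2),
$$K_{z,V}(\eta)=\frac{\sqrt\pi}{|V|}\,L(\eta_1)\,e^{-|\eta_2|^2}.$$
In particular $K_{z,V}(0)>0$, so the family is local. Since $\xi$ is isotropic and $\mathbb E|\xi|^2=2m$, we have $L(q)=1-|q|^2+O(|q|^4)$. Hence $K_{z,V}$ has the same value and Hessian at $0$ as its Gaussian counterpart. Lemma 1 gives $w_k=w_g$ and $S_k=S_g$.

At a junction, $a$ and $b$ belong to $H_{z_0}$. The substitution $(s,u)=r(\theta,1-\theta)$ gives
$$A_k=\iint_Q\rho(|sa-ub|)\,ds\,du=\int_0^\infty r\rho(r)\,dr\ \int_0^1\frac{d\theta}{|\theta a-(1-\theta)b|^2}.\tag{3}$$
For the Gaussian, the first factor equals $1/2$. Thus $A_k=cA_g$ with $c=2\int_0^\infty r\rho(r)\,dr$. Integrating (2) along a ray and passing to polar coordinates gives $\pi\int_0^\infty r\rho(r)\,dr=\sqrt\pi\int_0^\infty L(re)\,dr$, which is the stated value of $c$. ∎

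*Proof of Theorem 1.* (a) Fix $z_0=(0,t)$. For $q\in t^\perp\cong\mathbb R^m$, put
$$K(q)=K_{z_0,(t,0)}(0,q)=\int_{\mathbb R}f_{z_0}(pt,q)\,dp,\qquad L=K/K(0).$$
Then $L(q)=\mathbb E\cos\langle\xi,q\rangle$ for a random vector $\xi\in t^\perp$, and $L(q)=O(|q|^{-4})$.

Consider the circular fork with parameters $t,e,\kappa,\ell$. Its junction has $a=(t,\kappa e)$ and $b=(t,-\kappa e)$. The substitution $p=s-u$, $r=\kappa(s+u)$ gives
$$2\kappa A_k=\iint_{r\ge\kappa|p|}f_{z_0}(pt,re)\,dp\,dr\ \xrightarrow[\kappa\to0]{}\ \int_0^\infty K(re)\,dr .$$
Each edge has $w_k=\ell\,(K(0)+o(1))$ as $\kappa,\ell\to0$. By (1),
$$-2\kappa\ell\,\beta_k\ \xrightarrow[\kappa,\ell\to0]{}\ \int_0^\infty L(re)\,dr .$$
For the Gaussian this limit is $\sqrt\pi/2$, so $\beta_g\ne0$ for small $\kappa,\ell$. By Lemma 3, we can choose $e$ so that
$$\lim_{\kappa,\ell\to0}\frac{\beta_k}{\beta_g}=\frac{2}{\sqrt\pi}\int_0^\infty L(re)\,dr\ \ge\ c_n\sqrt{2m}\ \mathbb E|\xi|^{-1}>0.\tag{4}$$
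This proves the first claim.

Now assume the bound on the sensitivity. For a unit vector $e'\perp t$, apply it to the segment $X=[0,\ell t]$ and the shear $v(x)=\langle x,t\rangle e'$. Here $\eta(s)=(se',e')$. By Lemma 1, as $\ell\to0$,
$$S_k(X,v)\to-D^2L(0)[e',e']=\mathbb E\langle\xi,e'\rangle^2,\qquad S_g(X,v)\to2 .$$
Summing over an orthonormal basis of $t^\perp$ gives $\mathbb E|\xi|^2\le2m$. By Jensen's inequality, $\mathbb E|\xi|^{-1}\ge(2m)^{-1/2}$. The limit in (4) is therefore at least $c_n$.

(b) Take $\chi$ supported in $[1,1+\varepsilon]$ and dilate it so that $\mathbb E|\xi|^2=2m$. Then $|\xi|\ge\sqrt{2m}/(1+\varepsilon)$. Together with Jensen's inequality, this gives
$$1\le\sqrt{2m}\,\mathbb E|\xi|^{-1}\le1+\varepsilon .$$
By (1), the family of Lemma 4 satisfies $\beta_k=c\beta_g$. By the equality case of Lemma 3, $c=c_n\sqrt{2m}\,\mathbb E|\xi|^{-1}$. ∎

Adding $\sigma^2g_\sigma$ to the kernels of Lemma 4 leaves their profile, and hence all the conclusions, unchanged. They may thus be taken to separate distinct curves, as the Gaussian does.

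Positive definiteness is essential to the lower bound. The extrapolated function $2g_\sigma-\frac12g_{2\sigma}$ has a radial profile with $\int_{\mathbb R}\rho(|r|)\,dr=\sqrt\pi$ and $\int_0^\infty r\rho(r)\,dr=0$. Neither Lemma 2 nor the first claim of Lemma 1 uses positive definiteness. By (3), the resulting dissimilarity has error $O(\sigma^2)$ on regular trees in every dimension, but it no longer comes from a Hilbert norm on varifolds.

## 5 The optimal order in the plane

For $n=2$ there is only one normal direction, and the obstruction of Lemma 3 disappears. Another one appears at the next order.

**Theorem 2.** *Let $n=2$.*

*(a) There is a local family $k$, invariant under rigid motions, such that $S_k=S_g$ on all arcs and $\operatorname{Err}(i,j)=O(\sigma^2)$ on every regular tree.*

*(b) For every local family, there is a regular tree, consisting of a $C^2$ path with two edges, whose end nodes satisfy*
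$$\liminf_{\sigma\to0}\sigma^{-2}|\operatorname{Err}(i,j)|>0 .$$

The paths used in (b) may have varying curvature. We do not claim that they satisfy the first assumption of [5].

*Proof.* (a) Take any family given by Lemma 4. Since $m=1$, Fourier inversion shows that $\int_0^\infty L(r)\,dr$ is $\pi$ times the density of $\xi$ at the origin, which is zero. All the coefficients $A_k$ therefore vanish.

(b) Let $(t,\nu)$ be a positively oriented orthonormal basis, let $z_0=(0,t)$, and put $f(p,q)=f_{z_0}(pt,q\nu)$. This function on $\mathbb R^2$ is even, positive definite and nonzero.

For $\kappa\in\mathbb R$ and $\lambda\in\{0,1\}$, consider the curve that passes through the origin at $s=0$ with tangent $t$, and whose signed curvature is $\kappa$ on $[-\ell,0]$ and $\kappa+\lambda s$ on $[0,\ell]$. It is embedded for small $\ell$. With nodes at $s=-\ell,0,\ell$ and the root at the first, it is a regular tree. At its junction,
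$$b=-a=(t,\kappa\nu),\qquad\ddot z_2(0)=(\kappa\nu,\ \lambda\nu-\kappa^2t),$$
and $\ddot z_1(0)$ does not depend on $\lambda$. Let $A(\kappa)$ and $B(\kappa,\lambda)$ be the coefficients of Lemma 2. If one of them is nonzero for some $\kappa$ and $\lambda$, then Lemmas 1 and 2 give the conclusion. Suppose that they all vanish.

Since $f$ is even and $\partial_qf$ is odd, we get
$$0=A(\kappa)=\int_0^\infty rf(r,\kappa r)\,dr$$
and
$$0=B(\kappa,1)-B(\kappa,0)=\frac12\iint_Qu^2\,\partial_qf\big(s+u,\kappa(s+u)\big)\,ds\,du=\frac16\,N'(\kappa),$$
where $N(\kappa)=\int_0^\infty r^2f(r,\kappa r)\,dr$. The decay of $f$ gives $N(\kappa)=O(|\kappa|^{-3})$ at infinity, so $N$ vanishes identically. The substitution $\zeta=\pm(r,\kappa r)$ now yields
$$\int_{\mathbb R^2}f(\zeta)\,d\zeta=2\int_{\mathbb R}A(\kappa)\,d\kappa=0,$$
$$\int_{\mathbb R^2}|\zeta|f(\zeta)\,d\zeta=2\int_{\mathbb R}\sqrt{1+\kappa^2}\,N(\kappa)\,d\kappa=0 .$$
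In the plane, $\int(1-\cos\langle\xi,\zeta\rangle)|\xi|^{-3}d\xi=2\pi|\zeta|$. Since $\hat f(0)=0$ and $|\zeta|f$ is integrable, Fubini's theorem gives
$$0=2\pi\int_{\mathbb R^2}|\zeta|f(\zeta)\,d\zeta=-\int_{\mathbb R^2}\hat f(\xi)\,|\xi|^{-3}\,d\xi .$$
But $\hat f\ge0$ by Bochner's theorem. Hence $f=0$, a contradiction. ∎

## 6 Construction of an exact shortest-path distance

We finally ask whether the limit $\sigma\to0$ can be avoided. Call a tree *polygonal* if its edges are line segments, so that its paths may have corners. Call it *$\delta$-separated* if the following quantities are all at least $\delta$:

- the length of each edge;
- the distance from a node to an edge that does not contain it;
- the distance between two edges with no common node.

There is no upper bound on the size of the tree, and no lower bound on its angles.

**Theorem 3.** *Let $\delta>0$.*

*(a) For $n=2$, there is a smooth kernel, invariant under rigid motions, such that $\Delta(i,j)$ equals the length of the path from $i$ to $j$ in every $\delta$-separated polygonal tree.*

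*(b) For $n\ge3$, let $k$ be any translation-invariant kernel such that $\Delta(i,j)=\sum_l\Delta(i_l,i_{l+1})$ for all nodes of all $\delta$-separated polygonal trees. Then $\Delta$ vanishes identically on these trees.*

*Proof.* (a) Let $\phi\ne0$ be a real, smooth, radial function on $\mathbb R^2$, supported in the disc of radius $\delta/2$, with $\int\phi=0$. Put $\rho(|x|)=(\phi*\phi)(x)$. Then $\rho$ vanishes on $[\delta,\infty)$ and
$$2\pi\int_0^\infty r\rho(r)\,dr=\Big(\int\phi\Big)^2=0 .$$
The integral $\int_{\mathbb R}\rho(|r|)\,dr$ is a positive multiple of the integral of $\hat\phi^2$ over a line through the origin. It is positive because $\hat\phi$ is radial and nonzero, and we scale $\phi$ to make it equal to $1$. For any $\sigma_t>0$, set
$$k(z_1,z_2)=\rho(|x_1-x_2|)\,e^{-|t_1-t_2|^2/\sigma_t^2}.$$
This is a product of positive definite functions. An edge $X$ of length $\ell\ge\delta$ satisfies
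$$\|\mu_X\|^2=2\int_0^\ell(\ell-r)\rho(r)\,dr=\ell .$$

It remains to show that distinct edges are orthogonal. This is clear if they have no common node. Otherwise, let $a\ne b$ be the unit vectors along which they extend from their common node, and let $\ell,\ell'$ be their lengths. Separation gives $|sa-ub|\ge\delta$ on the sides $s=\ell$ and $u=\ell'$ of the rectangle $[0,\ell]\times[0,\ell']$. By homogeneity, the same bound holds on the part of $Q$ outside this rectangle. The angular factor is constant, so the inner product is a multiple of $\iint_Q\rho(|sa-ub|)\,ds\,du$. This integral vanishes by the factorization in (3).

(b) After a dilation, we may take $\delta=1/2$.

*Step 1: distant segments are orthogonal.* Let $I=[x,x']$ and $J=[y,y']$ be oriented segments in a common plane, whose lengths and mutual distance exceed $\delta$. Join $x$ and $y$ to a root $o$ that lies far away on a fixed normal to this plane. As $o$ recedes, the distance from a point of the plane to $[o,x]$ tends to its distance to $x$, locally uniformly, and likewise for $y$. The tree with edges $[o,x]$, $[o,y]$, $I$, $J$ is therefore $\delta$-separated when $o$ is far enough. Additivity gives
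$$2\langle\mu_I,\mu_J\rangle=\Delta(x',y)+\Delta(x,y')-\Delta(x',y')-\Delta(x,y)=0 .$$

*Step 2: parallel segments.* Fix a unit vector $t$ and put $I_p=[pt,(p+1)t]$ for $p\in\mathbb Z$. For $y\in t^\perp$, define the continuous function
$$K(y)=\sum_{d=-1}^{1}\langle\mu_{I_0},\mu_{I_d+y}\rangle .$$
By Step 1, $K(y)=0$ for $|y|>1/2$. By Step 1 and translation invariance,
$$K(y-y')=\lim_{N\to\infty}\frac1N\big\langle\mu_{[0,Nt]+y'},\mu_{[0,Nt]+y}\big\rangle.\tag{5}$$
Hence $K$ is even and positive definite on $t^\perp\cong\mathbb R^m$.

*Step 3: thin forks.* Let $e\perp t$ be a unit vector and put $t_N=\cos(1/N)\,t+\sin(1/N)\,e$. The tree with edges $[0,Nt]$ and $[0,Nt_N]$ is $\delta$-separated, because $N\sin(1/N)>1/2$. By additivity, its two edges are orthogonal.

Cut them into the unit segments $I_p$ and $J_q=[qt_N,(q+1)t_N]$, with $0\le p,q<N$. Pairs with $|p-q|\ge2$ are at distance at least $1$, so they are orthogonal by Step 1. For $|d|\le1$, the lift of $J_{p+d}-pt$ is within $O(1/N)$ of the lift of $I_d+(p/N)e$, uniformly in $p$. By translation invariance and the uniform continuity of $k$ on compact sets,
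$$0=\frac1N\big\langle\mu_{[0,Nt]},\mu_{[0,Nt_N]}\big\rangle=\frac1N\sum_{p=0}^{N-1}K\Big(\frac pN\,e\Big)+o(1).$$
Letting $N\to\infty$ gives $\int_0^\infty K(re)\,dr=0$ for every $e$.

*Step 4: all edge weights vanish.* If $K(0)>0$, then Bochner's theorem and Lemma 3, applied to $K/K(0)$, contradict Step 3. So $K(0)=0$, and (5) gives $\|\mu_{[0,Rt]}\|^2=o(R)$ for integers $R\to\infty$. The same holds for real $R$, since segments of length at most $1$ have bounded norms. For $\ell\ge\delta$, additivity on a straight chain of $N$ edges of length $\ell$ gives
$$N\|\mu_{[0,\ell t]}\|^2=\|\mu_{[0,N\ell t]}\|^2=o(N).$$
As $t$ was arbitrary, every segment of length at least $\delta$ has norm zero. ∎

The kernel in (a) defines a true distance between curves, because its Fourier transform on $\mathbb R^4$ is positive almost everywhere. Its bandwidth is fixed by the separation of the tree. For these planar trees, further accuracy therefore never has to be bought with greater sensitivity.

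## 7 Conclusion

We determined how far the additivity theorem of [5] can be improved by changing the kernel, for local families on regular trees. For $n\ge3$, the order $\sigma$ is optimal, and at equal sensitivity the optimal factor relative to the Gaussian is $c_n$. The possible reduction of the leading error is about 44% in dimension $3$, 9% in dimension $10$ and under 3% in dimension $30$, which supports the Gaussian choice for high-dimensional data. In the plane, a change of kernel gains exactly one order, and it gives exact path lengths on separated polygonal trees. These results concern the dissimilarity matrix. Their effect on a particular reconstruction algorithm under random noise remains to be studied.
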